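# The optimal noise exponent for learning sparse Cayley–Mallows mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly learning a mixture of $k$ rankings under Cayley–Mallows noise becomes hard as $e^\theta$ approaches an integer. At distance $\eta$ from a fixed integer, De, O'Donnell and Servedio placed the exponent of $1/\eta$ in the sample complexity between $\Omega(\sqrt{\log k/\log\log k})$ and $O(\sqrt{\log k})$. We give a lower bound and a matching algorithm which show that it is $(2+o(1))\sqrt{\ln k/\ln\ln k}$. The main ingredient is an uncertainty principle for the symmetric group. If a nonzero function has Fourier transform supported on Young diagrams containing a square of area $M$, then its support has size at least $(M/e^{2+o(1)})^M$. The Young symmetrizer attains this bound.

## 1 Introduction

Suppose that each member of a population holds one of $k$ unknown rankings of $n$ items, and that we see only corrupted copies of these rankings. Formally, $f$ is an unknown distribution over $\mathbb S_n$ with $|\mathrm{supp}(f)|\le k$, and $\mathcal K$ is a known noise distribution. A sample is a product $\pi\sigma$ of independent draws $\pi\sim\mathcal K$ and $\sigma\sim f$, so its law is $\mathcal K*f$. The goal is to recover $f$. We call $f$ *$\varepsilon$-heavy* if all its nonzero values exceed $\varepsilon$.

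De, O'Donnell and Servedio [DOS18] gave algorithms for this problem in three noise models. In one of them, the Cayley–Mallows model, they found that learning breaks down at an isolated sequence of noise rates. Their upper and lower bounds on the severity of the breakdown have different orders of growth. This paper closes the gap, including the leading constant.

### 1.1 The noise model that we consider

Let $\theta>0$ and $q=e^\theta$. The *Cayley–Mallows* (or Ewens) distribution is
$$\mathcal M_\theta(\pi)=\frac{q^{\mathrm{cycles}(\pi)}}{q(q+1)\cdots(q+n-1)}.$$
Throughout, $j\ge1$ is an integer nearest to $q$, and $\eta=|q-j|\le 1/2$. We write $\log$ for $\log_2$ and set $0^0=1$. In the learning results we assume $n\ge2$ and $k\ge16$, and we count a real arithmetic operation as one step. Our bounds use the quantities
$$\Lambda(k)=\frac{\ln k}{\ln\ln k},\qquad T_j(x)=\max\{t\in\mathbb Z_{\ge0}: t(t+j)\le x\}.$$

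### 1.2 Our results

**Learning: positive and negative results.** Our first result improves the dependence on $\eta$ in the algorithm of [DOS18].

**Theorem 1 (Algorithm).** *There are a sequence $\zeta_k\to0$ and an algorithm with the following guarantee. Let $f$ be an $\varepsilon$-heavy distribution over $\mathbb S_n$ with $|\mathrm{supp}(f)|\le k$. Let $T=T_j((1+\zeta_k)\Lambda(k))$, and suppose that $\eta>0$ or $T=0$. Given $\theta,k,\varepsilon,\delta$, the algorithm draws*
$$n^{O(\log k)}\,\varepsilon^{-2}\log(2/\delta)\cdot\eta^{-2T}$$
*samples from $\mathcal M_\theta*f$ and runs in time $\mathrm{poly}(n^{\log k},1/\varepsilon,\log(1/\delta))\cdot\eta^{-2T}$. With probability at least $1-\delta$ it outputs a distribution $g$ with $d_{\rm TV}(f,g)\le\varepsilon$.*

Our second result shows that this exponent cannot be improved, apart from the term $\zeta_k$.

**Theorem 2 (Lower bound).** *Suppose that $T=T_j(\Lambda(k))\ge1$ and $n\ge T(T+j)$. There are distributions $f_1,f_2$, uniform on disjoint subsets of $\mathbb S_n$ of size at most $k$, such that distinguishing $\mathcal M_\theta*f_1$ from $\mathcal M_\theta*f_2$ with success probability $2/3$ requires at least $\eta^{-2T}/18$ samples.*

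Fix $j$, $k$, $n\ge\Lambda(k)$ and $\varepsilon<1/k$, and let $\eta\to0$. Up to factors independent of $\eta$, the two theorems show that the optimal number of samples is
$$\eta^{-(2+o_k(1))\sqrt{\ln k/\ln\ln k}}.$$
Both theorems hold uniformly in $j$. They therefore also describe how the exponent falls to zero as $j$ increases to about $\Lambda(k)$.

**An uncertainty principle.** The *spectrum* $\mathrm{spec}(h)$ of $h:\mathbb S_n\to\mathbb R$ is the set of partitions $\lambda\vdash n$ at which the Fourier transform of $h$ is nonzero. Let $R$ be the rectangular diagram with $a$ rows and $b$ columns. Define $K(a,b)$ to be the least support size, over all $n$, of a nonzero $h$ such that every $\lambda\in\mathrm{spec}(h)$ contains $R$.

For $(a,b)=(t+j,t)$, these are the functions that the noise shrinks by a factor $O(\eta^t)$. By [BR87], they are also the linear relations among permutation operators on tensor powers of the superspace $\mathbb C^{a-1|b-1}$, although we do not use this. The Young symmetrizer of $R$ shows that $K(a,b)\le(a!)^b(b!)^a$.

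**Theorem 3 (Young symmetrizers are nearly the sparsest).** *Let $M=ab$.*

1. *If $M$ exceeds an absolute constant, then $\ln K(a,b)\ge M(\ln M-7\ln\ln M)$.*
2. *If $M\to\infty$ with $\min(a,b)\ge\ln^3M$, then $\ln K(a,b)=M(\ln M-2+o(1))$. Equivalently, $K(a,b)=(a!)^b(b!)^a e^{-o(ab)}$.*

The method also handles diagrams that are contained in a rectangle.

**Theorem 4.** *Let $h:\mathbb S_n\to\mathbb R$ be nonzero, and suppose that every $\lambda\in\mathrm{spec}(h)$ has at most $a$ rows and at most $b$ columns. If $n_0=n-a-b>0$, then $|\mathrm{supp}(h)|\ge (n_0!)^2/(ab)^{n_0}$.*

For example, if $\lambda$ has $O(\sqrt n)$ rows and columns, then every nonzero function in its isotypic component has support at least $n!/e^{O(n)}$. The general uncertainty principle for finite groups [Mes92] guarantees only $n!/\dim(\lambda)^2$, which is $e^{O(n)}$ here.

### 1.3 Relation to prior work

**Learning mixture models.** The closest work is [DOS18]. For $j\le\log k$, its algorithm depends on $\eta$ as $\eta^{-O(\sqrt{\log k})}$. Its lower bound splits the character of the $(t+j)\times t$ rectangle into positive and negative parts. This gives order $\eta^{-t}$ samples when $n=t(t+j)$ and $k=n!$.

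We take the choice of rectangle from that paper. Theorem 2 doubles the exponent, uses uniform weights, and holds for all larger $n$. Most of our work goes into showing that no other construction does better. Our algorithm retains the prefix-by-prefix linear programming scheme of [DOS18], which comes from population recovery [WY12].

Mixtures under the Kendall distance are studied in [ABSV14, LM18, MW20]. Mao and Wu [MW20] consider the analogous exponent as Kendall noise tends to the uniform distribution, and the exponent they obtain is logarithmic in $k$.

**Sparse relations.** The marginal argument of [DOS18] gives $K(a,b)\ge2^{(a-1)b}$. Draisma, Kahle and Wiersig [DKW21] proved that a nonzero polynomial vanishing on all matrices of rank $r$ has at least $(r+1)!$ terms. By Schur–Weyl duality this gives $K(a,1)=a!$. It follows that for $\eta=0$ and $n>j$, mixtures of $k$ rankings are identifiable exactly when $2k<(j+1)!$.

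For the $t\times t$ square, these two results give $K(t,t)\ge2^{t^2-t}$ and $K(t,t)\ge t!$. Theorem 3 gives $K(t,t)=(t/e^{1+o(1)})^{2t^2}$.

### 1.4 Our techniques

An ordinary marginal of $h$ prescribes the images of a few points. We instead prescribe the images of several sets, and on each set we sum either with or without signs. We call the result a *test*. An unsigned set accounts for at most $b$ boxes of $R$, and a signed set for at most $a$ boxes, however large the set is. So it suffices to detect every sparse function with a test that accounts for fewer than $ab$ boxes.

If some point has many images under $\mathrm{supp}(h)$, then fixing its rarest image shrinks the support considerably and costs one box. Otherwise $h$ is supported on perfect matchings of a bipartite graph of small degree $r$. Our key inequality then provides an unsigned set of size $i$ and a signed set of size $i'$, over which $h$ does not sum to zero, with
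$$i\,i'\ge (n-i-i')^2/r.$$
For $r=n$ this resembles the Erdős–Szekeres theorem. The gain for smaller $r$ is what gives the correct constants. We prove one quadratic inequality for each of the two sets. The same uncontrolled term appears in both with opposite signs, so it can be eliminated. For complete bipartite graphs, related calculations appear in the work of Friedman and Hanlon on chessboard complexes [FH98].

### 1.5 Discussion and future work

Our results are asymptotic in $k$, and the proof gives $\zeta_k=O(\ln\ln\ln k/\ln\ln k)$. We do not claim that the factor $n^{O(\log k)}$ is optimal. The exact value of $K(a,b)$ remains open, and it is not always $(a!)^b(b!)^a$: pulling back $e-(123)$ along the surjection $\mathbb S_4\to\mathbb S_3$ shows that $K(2,2)\le8$. It would also be interesting to know whether every isotypic component of $\mathbb R[\mathbb S_n]$ has minimum support $(n!)^{1-o(1)}$.

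## 2 Tests and their spectra

This section defines tests and relates them to the Fourier transform. Standard facts (F1)–(F4) are collected in Appendix A. Throughout, $a,b$ and $R$ are as above, and inner products and norms use counting measure.

### 2.1 Setup

Let $X,Y$ be sets of $n$ integers. A *function on $n$ points* is a real function $h$ on the set $\mathrm{Bij}(X,Y)$ of bijections, which we also view as perfect matchings. The sign of a bijection is given by the parity of its number of inversions. The *degree* of $h$ is
$$\max_{x\in X}|\{\sigma(x):\sigma\in\mathrm{supp}(h)\}|.$$

A *block* $\beta$ consists of sets $A\subseteq X$ and $B\subseteq Y$ of equal size, possibly zero, together with a label *even* or *odd*. An even block has character $\chi_\beta=1$ and *cost* $\min(b,|A|)$. An odd block has character $\chi_\beta=\mathrm{sgn}$ and cost $\min(a,|A|)$. The *contraction* of $h$ by $\beta$ is
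$$(h/\beta)(\tau)=\sum_{\rho\in\mathrm{Bij}(A,B)}\chi_\beta(\rho)\,h(\tau\cup\rho),\qquad \tau\in\mathrm{Bij}(X\setminus A,Y\setminus B).$$
For the singleton block $(\{x\},\{y\})$ we write $h/xy$. Contractions by disjoint blocks commute, and they increase neither support size nor degree.

A *test* $\phi$ is a collection of blocks that partition both $X$ and $Y$. Its cost is the sum of their costs. We identify it with the function
$$\phi(\sigma)=\prod_{\beta=(A,B)}\mathbf 1[\sigma(A)=B]\,\chi_\beta(\sigma|_A).$$
Thus $\langle h,\phi\rangle$ is the number obtained by contracting all the blocks of $\phi$.

The *height* $\mathrm{ht}(h)$ of a nonzero $h$ is the least cost of a test with $\langle h,\phi\rangle\ne0$. We have
$$\mathrm{ht}(h)\le n,\qquad \mathrm{ht}(h/\beta)\ge\mathrm{ht}(h)-\mathrm{cost}(\beta)\quad\text{whenever }h/\beta\neq0.\tag{1}$$
The first bound uses a test made of singletons. The second follows by adjoining $\beta$ to a test for $h/\beta$.

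**Claim 5.** *Let $\phi$ be a test on $\mathbb S_n$ and let $\lambda\in\mathrm{spec}(\phi)$. Then $|\lambda\cap R|\le\mathrm{cost}(\phi)$, and $\lambda_1$ is at least the size of each even block. Consequently $\mathrm{ht}(h)\ge\min_{\lambda\in\mathrm{spec}(h)}|\lambda\cap R|$ for every nonzero $h$.*

*Proof.* Under left translation, the subgroup $\prod_\beta\mathbb S_B$ acts on $\phi$ by the character $\prod_\beta\chi_\beta$. Hence the translates of $\phi$ span a quotient of the representation induced from this character. By (F2), $\lambda$ is built by adding a horizontal strip for each even block and a vertical strip for each odd block.

A horizontal strip has at most $b$ boxes in $R$ and at most $\lambda_1$ boxes in all. A vertical strip has at most $a$ boxes in $R$. This proves the first two assertions, and the last follows from (F1). ∎

### 2.2 A useful structural result

The next claim lets us pass to $\log k$ points. It is a variant of an argument of Saks presented in [DOS18].

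**Claim 6.** *Let $\ell\le n$, and let $h:[n]^\ell\to\mathbb R$ be nonzero with support size at most $k$. There are $J\subseteq[\ell]$ with $|J|\le\log k$ and $z\in[n]^J$ such that*
$$\Big|\sum_{x:\,x|_J=z}h(x)\Big|\ge\tfrac12(4n^2)^{-\log k}\|h\|_1.$$

*Proof.* Initially all strings in the support are live. In each round, designate in each coordinate a value taken by the largest number of live strings. If an undesignated value in some coordinate carries at least a $1/(4n^2)$ fraction of the live $\ell_1$ mass, keep only the strings with that value. This at least halves the number of live strings, so it happens at most $\log k$ times.

When the process stops, strings with an undesignated value carry at most a quarter of the live mass. The rest lies on a single string. So the sum of $h$ over the live strings has absolute value at least half the live mass. ∎

## 3 Growing a block in a sparse graph

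The main result of this section says that if $h$ behaves like a function of small degree, then one of two blocks can be enlarged without losing much norm. For $h$ on $n$ points, put
$$N_{i,i'}(h)=\sum_{\beta,\beta'}\|h/\beta/\beta'\|_2^2,$$
where the sum is over disjoint pairs of an even block $\beta$ of size $i$ and an odd block $\beta'$ of size $i'$.

**Lemma 7.** *Let $r\ge1$ be an integer and let $0<\gamma\le(2n)^{-10}$. Suppose that $m=n-i-i'\ge1$ and $N=N_{i,i'}(h)>0$. Call a pair $xy$ significant if $N_{i,i'}(h/xy)\ge\gamma N$, and suppose that each $x\in X$ is in at most $r$ significant pairs.*

1. *If $m>ri$, then $N_{i+1,i'}(h)\ge\gamma N$.*
2. *If $m^2>rii'$, then $\max\{N_{i+1,i'}(h),N_{i,i'+1}(h)\}\ge\gamma N$.*

### 3.1 A key technical result

Let $|X'|=|Y'|=m+i\le n$ with $m\ge1$, and consider matchings $\tau$ with $m$ edges between $X'$ and $Y'$. Each leaves $i$ points of $X'$ *free*. Below, $y,y'$ range over the matched points of $Y'$.

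Write $\tau^{y\to x}$ for the result of rematching $y$ to a free point $x$. Write $\tau^{y\leftrightarrow y'}$ for the result of exchanging the partners of $y$ and $y'$. For a real function $u$ on these matchings, define
$$(Du)(\tau,y)=u(\tau)+\sum_{x\text{ free}}u(\tau^{y\to x}),\qquad Q(u)=\sum_\tau\sum_{y\ne y'}u(\tau)\,u(\tau^{y\leftrightarrow y'}),$$
where the last sum is over ordered pairs.

**Claim 8.** *Suppose that $u$ is supported on matchings of a bipartite graph $G$ in which every $x\in X'$ has degree at most $r$. Then*
$$m^2\|u\|_2^2\le ri^2\|u\|_2^2-i\,Q(u)+2n^{5/2}\|u\|_2\|Du\|_2.$$

*Proof.* For $\tau\subseteq G$ and $x$ free in $\tau$, let $\xi(\tau,x)=\sum_yu(\tau^{y\to x})$. We bound $\|\xi\|_2^2$ from both sides.

We have $\sum_x\xi(\tau,x)=-m\,u(\tau)+\sum_y(Du)(\tau,y)$. Squaring, summing over $\tau\subseteq G$ and applying Cauchy–Schwarz gives
$$i\|\xi\|_2^2\ge m^2\|u\|_2^2-2m^{3/2}\|u\|_2\|Du\|_2.\tag{2}$$

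For the upper bound, expand
$$\|\xi\|_2^2=\sum_{\tau\subseteq G}\ \sum_x\sum_{y,y'}u(\tau^{y\to x})\,u(\tau^{y'\to x}).$$
Change variables from $(\tau,x,y)$ to $(\omega,z,y)$, where $\omega=\tau^{y\to x}$ and $z$ is the partner of $y$ in $\tau$. Then $z$ is free in $\omega$, and $\tau=\omega^{y\to z}$.

A term with $y=y'$ equals $u(\omega)^2$ and requires $zy\in G$. For each $\omega$ there are at most $ri$ such pairs $(z,y)$. So these terms contribute at most $ri\|u\|_2^2$.

If a term with $y\ne y'$ is nonzero, then $\tau\subseteq\tau^{y\to x}\cup\tau^{y'\to x}\subseteq G$. For these terms we may therefore drop the restriction $\tau\subseteq G$. Since $\tau^{y'\to x}=(\omega^{y\leftrightarrow y'})^{y\to z}$, summing over $z$ shows that they contribute
$$\sum_\omega\sum_{y\ne y'}u(\omega)\Big[(Du)(\omega^{y\leftrightarrow y'},y)-u(\omega^{y\leftrightarrow y'})\Big]\le m^{3/2}\|u\|_2\|Du\|_2-Q(u).$$
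Combining these bounds with (2), and using $(i+2)m^{3/2}\le2n^{5/2}$, proves the claim. ∎

### 3.2 Proof of Lemma 7

Scale $h$ so that $N=1$, and let $G$ be the graph of significant pairs. Put
$$g(\beta,\beta',\tau)=(h/\beta/\beta')(\tau),\qquad u=g\cdot\mathbf 1[\tau\subseteq G].$$
Then $\|g\|_2=1$. The sum of $g^2$ over triples with $xy\in\tau$ is $N_{i,i'}(h/xy)$. Hence $\|g-u\|_2^2\le n^2\gamma$, and $U:=\|u\|_2^2$ lies in $[1/2,1]$. Let
$$Q=\sum_{\beta,\beta',\tau}\ \sum_{y\ne y'}u(\beta,\beta',\tau)\,u(\beta,\beta',\tau^{y\leftrightarrow y'}).$$

**The even inequality.** We first show that
$$N_{i+1,i'}(h)<\gamma\quad\Longrightarrow\quad m^2U\le ri^2U-iQ+\tfrac18.\tag{3}$$
Fix $\beta'$, and let $X',Y'$ be the points outside it. An $m$-edge matching $\tau$ between $X'$ and $Y'$ determines $\beta$, and
$$g(\beta,\beta',\tau)=\sum_{\sigma\supseteq\tau}(h/\beta')(\sigma).$$
So $(Dg)(\tau,y)$ is the same sum with the edge at $y$ deleted from $\tau$. Each matching with $m-1$ edges arises in this way $(i+1)^2$ times. Taking norms over all $\beta'$ together, we get $\|Dg\|_2^2=(i+1)^2N_{i+1,i'}(h)\le n^2\gamma$.

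The operator norm of $D$ is at most $\sqrt m\,(i+1)\le n^{3/2}$. Therefore
$$\|Du\|_2\le\|Dg\|_2+n^{3/2}\|g-u\|_2\le2n^{5/2}\sqrt\gamma.$$
Apply Claim 8 for each $\beta'$ and sum. By Cauchy–Schwarz the error terms total at most $4n^5\sqrt\gamma\le1/8$, which proves (3).

**The odd inequality.** Next we show that
$$N_{i,i'+1}(h)<\gamma\quad\Longrightarrow\quad m^2U\le ri'^2U+i'Q+\tfrac18.\tag{4}$$
Fix $\beta$ and run the preceding argument on the function $\mathrm{sgn}\cdot(h/\beta)$, with $i'$ in place of $i$. We have $\mathrm{sgn}(\tau\cup\rho)=\pm\mathrm{sgn}(\tau)\mathrm{sgn}(\rho)$, where $\pm$ depends only on the sets of endpoints. Hence
$$\sum_{\sigma\supseteq\tau}\mathrm{sgn}(\sigma)(h/\beta)(\sigma)=\pm\,\mathrm{sgn}(\tau)\,g(\beta,\beta',\tau).$$
Likewise, the corresponding sums for matchings with $m-1$ edges have squares adding up to $N_{i,i'+1}(h)$. The signs affect no norm. Exchanging two partners preserves the sets of endpoints and reverses $\mathrm{sgn}(\tau)$, so $Q$ is replaced by $-Q$. This proves (4).

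**Part 1.** Given $\tau\subseteq G$ and $y$, at most $r-1$ points $y'\neq y$ satisfy $\tau^{y\leftrightarrow y'}\subseteq G$. Using $|st|\le(s^2+t^2)/2$, we get $|Q|\le m(r-1)U$. If Part 1 failed, (3) would give $(m-ri)(m+i)U\le1/8$. But the left side is at least $1/2$.

**Part 2.** If $i=0$, use Part 1. Otherwise suppose that the conclusion fails, and add $i'$ times (3) to $i$ times (4). The terms involving $Q$ cancel. Dividing by $i+i'$ leaves $(m^2-rii')U\le1/8$. Again the left side is at least $1/2$. ∎

## 4 Building tests of small cost

In this section we apply Lemma 7 repeatedly to build a whole test. Writing $\ln^+=\max(\ln,0)$, define
$$\Gamma(n,w)=\sum_{x=1}^n\min(1,w/x)\le w\big(1+\ln^+(n/w)\big).$$

**Lemma 9.** *Let $r\ge1$ be an integer, and let $w$ be either $b(r+1)$ or $a+b+\sqrt{abr}$. For every nonzero $h$ on $n$ points there is a test $\phi$ with*
$$|\langle h,\phi\rangle|\ge(2n)^{-7n}\|h\|_2.$$
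*It consists of $s$ singleton blocks, called pins, where $(r+1)^s\le|\mathrm{supp}(h)|$, together with other blocks of total cost at most $\Gamma(n,w)$. If $h$ has degree at most $r$, then $s=0$, and so $\mathrm{ht}(h)\le\Gamma(n,w)$.*

*Proof.* The case $n=0$ is trivial, so let $n\geq 1$ and $\gamma=(2n)^{-10}$. We maintain a contraction $h'$ of $h$ on $n'$ points and two integers $i,i'$. We call $N_{i,i'}(h')$ the *potential*. Initially $h'=h$ and $i=i'=0$, so the potential is $\|h\|_2^2$. While $n'>w$, perform the first applicable move below.

1. **Contract.** If $i\ge bn'/w$, contract the even block $\beta$ of size $i$ that maximizes $N_{0,i'}(h'/\beta)$, and reset $i$ to $0$. Failing that, if $i'\ge an'/w$, do the same with an odd block of size $i'$.
2. **Pin.** If some $x$ is in more than $r$ significant pairs, choose among them the pair $xy$ for which $h'/xy$ has the smallest support, and contract it.
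3. **Grow.** Increase $i$ or $i'$ by one, keeping at least a $\gamma$ fraction of the potential. If we chose $w=b(r+1)$, always increase $i$.

We check that a move is always available. Suppose that Move 1 does not apply, and let $m=n'-i-i'$. If $w=b(r+1)$, then $i'=0$ and $i<n'/(r+1)$, so $m>ri$. If $w=a+b+\sqrt{abr}$, then $m>n'\sqrt{abr}/w$, so $m^2>rii'$. In both cases $m\ge1$. If Move 2 does not apply either, Lemma 7 provides Move 3.

Moves 2 and 3 decrease $m$ by one. Move 1 preserves $m$ and decreases $n'$. So the process ends. We then choose $\sigma$ maximizing $|h'(\sigma)|$ and complete the test with the edges of $\sigma$ as singleton blocks.

*Correlation.* Moves 2 and 3 occur at most $n$ times in total, and each keeps a $\gamma$ fraction of the potential. Since $N_{i,i'}(h')=\sum_\beta N_{0,i'}(h'/\beta)$, contracting an even block of size $i$ keeps an $n^{-2i}$ fraction, and similarly for odd blocks. The final potential is therefore at least $\gamma^nn^{-2n}\|h\|_2^2$. By Cauchy–Schwarz it is at most
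$$n'!\,\|h'\|_2^2\le n^{2n}\|h'\|_\infty^2=n^{2n}\langle h,\phi\rangle^2.$$
This gives the stated bound.

*Cost.* An even block that takes the number of points from $n'>w$ to $n'-i$ has cost at most
$$b\le \frac{iw}{n'}\le\sum_{x=n'-i+1}^{n'}\min(1,w/x).$$
The same holds for odd blocks. The final $n'\le w$ singletons cost $\sum_{x\le n'}\min(1,w/x)$. These ranges of $x$ are disjoint, so the total is at most $\Gamma(n,w)$.

*Pins.* For fixed $x$, the support sizes of the functions $h'/xy$ add up to that of $h'$. So each pin divides the support size by at least $r+1$. If $h$ has degree at most $r$, then so does $h'$, and Move 2 never applies. ∎

## 5 The uncertainty principles

In this section we prove Theorems 3 and 4. Multiplication by $\mathrm{sgn}$ transposes every diagram in the spectrum, so we may assume that $a\ge b$. Put $M=ab$ and $L=\ln M$. We first fix the parameters in Lemma 9.

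**Lemma 10.** *Let $M$ be at least a suitable absolute constant $M_0$, and let $k\le M^M$. Let $h$ be a nonzero function on $n\le\log k$ points with support size at most $k$. There is a test $\phi$ with $|\langle h,\phi\rangle|\ge(2n)^{-7n}\|h\|_2$ that consists of*

- *at most $\ln k/(L-6\ln L)$ pins, and*
- *other blocks of total cost at most $M/L^2-b-2$.*

*If moreover $\ln k\le M(L-7\ln L)$, then $\mathrm{cost}(\phi)\le M-b-2$.*

*Proof.* Apply Lemma 9 with $r=\lfloor M/L^6\rfloor$. This gives the bound on the number of pins. If $b<L^3$, take $w=b(r+1)$. Otherwise $a\le M/L^3$, and we take $w=a+b+\sqrt{Mr}$. In both cases $w\le3M/L^3$.

Since $n\le2ML$ and $b\le\sqrt M$, for large $M$ we have
$$\Gamma(n,w)\le\frac{3M}{L^3}(1+4\ln L)\le \frac M{L^2}-b-2.$$
Under the last hypothesis, the number of pins is at most $M(1-\ln L/L)\le M-M/L^2$. ∎

### 5.1 Proof of Theorem 3

Let $h:\mathbb S_n\to\mathbb R$ attain $k=K(a,b)$. By (F4) we have $k\le M^M$, and by Claim 5 we have $\mathrm{ht}(h)\ge M$.

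Take $J,z$ from Claim 6. The map $z$ is injective, because it extends to a permutation. Contract the even block $([n]\setminus J,[n]\setminus z(J))$. The result $h_1$ is a function on at most $\log k$ points with $h_1(z)\ne0$, and by (1) its height is at least $M-b$. If $\ln k\le M(L-7\ln L)$, this contradicts Lemma 10. Part 1 follows.

For Part 2, the upper bound follows from (F4) and Stirling's formula:
$$\ln\big((a!)^b(b!)^a\big)=M(L-2)+O(b\ln a+a\ln b)=M(L-2+o(1)).$$

For the lower bound, apply Lemma 10 to $h_1$ and contract every block except the pins. This leaves a nonzero function on $s\le(1+o(1))M$ points. Its support size is at most $k$, and its height is at least $M_1=\lceil M-M/L^2\rceil$. Let $E=s-M_1$. Then $E\ge0$ by (1), and $E=o(M)$.

Now repeatedly take a point with the most images under the support, and contract it with its least frequent image. For each $m=M_1,\dots,1$, this produces a nonzero function on $m+E$ points of height at least $m$. Let $r_m$ be its degree. The next contraction divides the support size by at least $r_m$, so
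$$k\ge\prod_{m=1}^{M_1}r_m.\tag{5}$$

Put $w_m=a+b+\sqrt{Mr_m}$. The last assertion of Lemma 9 gives
$$m\le w_m\Big(1+\ln^+\frac{m+E}{w_m}\Big).$$
If $w_m=me^{-y}$ with $y>0$, this says that $\ln(1+E/m)\ge e^y-1-y\ge y^2/2$. So in all cases
$$w_m\ge m\exp\Big(-\sqrt{2\ln(1+E/m)}\Big).$$

For $m\ge M/L^2$, this bound is at least $M/L^{2+o(1)}$, whereas $a+b\le2M/L^3$. Uniformly in this range we therefore have $r_m=(1-o(1))w_m^2/M$, and so
$$\ln r_m\ge\ln(m^2/M)-2\sqrt{2E/m}-o(1).$$
Sum over $M/L^2\le m\le M_1$. The error terms contribute $O(\sqrt{EM})+o(M)=o(M)$. At most $2M/L^2$ values of $m\in[M]$ are omitted, and each has $\ln(m^2/M)\le L$. By (5),
$$\ln k\ge\sum_{m=1}^M\ln(m^2/M)-o(M)\ge M(L-2)-o(M).\qquad∎$$

### 5.2 Proof of Theorem 4

Every $\lambda\in\mathrm{spec}(h)$ lies inside $R$, so $\mathrm{ht}(h)=n$ by Claim 5 and (1). Contract points one at a time as above. The function on $m$ points has height $m$. If its degree is $r_m$, Lemma 9 gives
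$$m\le\Gamma\big(m,\ a+b+\sqrt{ab\,r_m}\big).$$
Since $\Gamma(m,w)<m$ when $w<m$, we get $r_m\ge(m-a-b)^2/(ab)$ for $m>a+b$. Multiplying these bounds as in (5) proves the theorem. ∎

## 6 Our positive result: putting the pieces together

In this section we prove Theorem 1. Let $M^*(k)\ge M_0$ be the least integer such that
$$M(\ln M-7\ln\ln M)\ge\ln k\quad\text{for all }M\ge M^*(k).$$
Define $\zeta_k$ by $M^*(k)=(1+\zeta_k)\Lambda(k)$. Then $\zeta_k\to0$. With $T$ as in the theorem, set $b=T+1$ and $a=b+j$. Then $M=ab>M^*(k)$, so every conclusion of Lemma 10 is available.

Let $d=\lfloor\log k\rfloor+1$. Call a test on $\mathbb S_n$ *admissible* if it has cost less than $M$ and has a distinguished even block with domain $[n]\setminus J$, where $|J|\le d$. Such a test depends only on $\sigma|_J$. There are $n^{O(d)}$ admissible tests, and they can be listed in time $n^{O(d)}$.

### 6.1 Estimating tests from noisy samples

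**Lemma 11.** *With probability $1-\delta$, the values $\langle f,\phi\rangle$ of all admissible tests can be estimated to within $\pm\alpha$ using $n^{O(d)}\alpha^{-2}\log(2/\delta)\,\eta^{-2T}$ samples and time.*

*Proof.* Let $\phi$ be admissible and $\lambda\in\mathrm{spec}(\phi)$. By Claim 5, $\lambda_1\ge n-d$ and $\lambda\not\supseteq R$. The possible boxes of content $-j$ are $(j+1,1),(j+2,2),\dots$, so $\lambda$ has at most $T$ of them.

Cancel the first row in the formula for $c_\lambda$ in (F3). This leaves at most $d$ ratios $(q+c)/(q+l)$ with integers $|c|<n$ and $0\le l<n$. If $q>2n$, each ratio is at least $1/3$. If $q\le2n$, each denominator is at most $3n$, and each numerator has absolute value $\eta$ when $c=-j$ and at least $1/2$ otherwise. Hence
$$|c_\lambda|\ge(6n)^{-d}\eta^T.\tag{6}$$

Write $\phi(\sigma)=u(\sigma|_J)$, where $u$ is a function on the injections $J\to[n]$. On such functions define
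$$(Pv)(z)=\mathbf E_{\pi\sim\mathcal M_\theta}[v(\pi\circ z)].$$
By (F3), the symmetric matrix $P$ can be computed in time $n^{O(d)}$, and it acts as $c_\lambda$ on the $\lambda$-isotypic subspace.

The function $u$ lies in the sum of these subspaces over $\lambda\in\mathrm{spec}(\phi)$. Let $v=P^+u$, where $P^+$ is the pseudoinverse. By (6), we have $Pv=u$ and
$$\|v\|_\infty\le\|v\|_2\le n^{d/2}(6n)^d\eta^{-T}.$$
For a sample $\pi\sigma$, the value $v((\pi\sigma)|_J)$ has expectation $\langle f,\phi\rangle$. Hoeffding's inequality and a union bound finish the proof. ∎

### 6.2 Proof of Theorem 1

Apply Lemma 11 with $\alpha=\varepsilon n^{-C\log k}$ for a large constant $C$, and assume that all the estimates are accurate. We may take them to have $O(\log(1/\alpha))$ bits.

Let $f_\ell$ be the law of $(\sigma(1),\dots,\sigma(\ell))$ for $\sigma\sim f$. We recover $\mathrm{supp}(f_\ell)$ for $\ell=1,\dots,n$ in turn, starting from the empty string.

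At stage $\ell$, the candidates are the injective strings that extend an element of $\mathrm{supp}(f_{\ell-1})$ by one symbol. Use linear programming to find a distribution $g_\ell$ on the candidates that matches, to within $\alpha$, the estimate of every admissible test with $J\subseteq[\ell]$. The program is feasible because $f_\ell$ is a solution. The difference $h=g_\ell-f_\ell$ satisfies $|\langle h,\phi\rangle|\le2\alpha$ for all these tests.

Suppose that $h\ne0$. Choose a last symbol $y$ with $\|h(\cdot,y)\|_1\ge\|h\|_1/n$. The function $h(\cdot,y)$ has support size at most $k$, so Claim 6 gives $J\subseteq[\ell-1]$ and $z$. The map $z$ is injective and avoids $y$. Define
$$h_1(\rho)=\sum_{x:\,x|_J=\rho}h(x,y),\qquad\rho\in\mathrm{Bij}(J,z(J)).$$
Then $h_1$ has support size at most $k$, and $\|h_1\|_2\ge|h_1(z)|\ge n^{-O(\log k)}\|h\|_1$.

Lemma 10 provides a test $\phi_1$ for $h_1$ of cost at most $M-b-2$. Adjoin the singleton $(\{\ell\},\{y\})$ and one even block containing all remaining points. The resulting test $\phi$ is admissible and depends only on the first $\ell$ coordinates. Since $|J|\le\min(n,\log k)$,
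$$2\alpha\ge|\langle h,\phi\rangle|=|\langle h_1,\phi_1\rangle|\ge n^{-O(\log k)}\|h\|_1.$$

For large $C$ this gives $\|g_\ell-f_\ell\|_1\le\varepsilon/3$. As $f_\ell$ is $\varepsilon$-heavy, its support is exactly $\{x:g_\ell(x)>\varepsilon/2\}$. After stage $n$ we output $g_n$. ∎

## 7 Lower bound on the number of samples

In this section we prove Theorem 2. Let $b=T$, $a=T+j$ and $M=ab\le\Lambda(k)$. We begin with the case $n=M$.

Let $h_R$ be the Young symmetrizer of $R$. By (F4) it takes values $\pm1$ on a support of size
$$K_0=(a!)^b(b!)^a\le M!\le M^M\le k.$$
The last inequality holds because $\Lambda(k)\le\ln k$ for $k\ge16$. Since $a\ge2$, the two signs occur equally often. Let $f_1$ and $f_2$ be uniform on the positive and negative parts of the support, and put $P_i=\mathcal M_\theta*f_i$. By (F3) and (F4),
$$P_1-P_2=\frac{2c_R}{K_0}\,h_R,\qquad c_R=\frac1Z\prod_{u\in R}(q+c(u)),$$
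where $Z=q(q+1)\cdots(q+M-1)\ge M!\ge K_0$.

Index the boxes of $R$ by $(x,y)\in[a]\times[b]$, counting from the bottom right corner. Then $j+c(u)=x-y$. The $T$ boxes with $x=y$ have $|q+c(u)|=\eta$. Every other box has $|q+c(u)|\le|x-y|+\frac12\le xy$. Since $\prod_{x,y}xy=K_0$, we obtain $|c_R|\le\eta^TK_0/Z$.

Each $P_i$ is at least $1/Z$ everywhere. Therefore the squared Hellinger distance satisfies
$$H^2:=\sum_\sigma\Big(\sqrt{P_1(\sigma)}-\sqrt{P_2(\sigma)}\Big)^2\le\sum_\sigma\frac{(P_1(\sigma)-P_2(\sigma))^2}{P_1(\sigma)+P_2(\sigma)}\le\frac{2c_R^2Z}{K_0}\le2\eta^{2T}.$$
The laws of $N$ independent samples have total variation distance at most $\sqrt{NH^2}$. Success probability $2/3$ requires this distance to be at least $1/3$. Hence $N\ge\eta^{-2T}/18$.

For $n>M$, regard $f_1,f_2$ as distributions on $\mathbb S_M\subseteq\mathbb S_n$. By the product formula in (F3), the noise on $\mathbb S_n$ equals $\nu*\mathcal M_\theta^{(M)}$, where $\mathcal M_\theta^{(M)}$ is the noise on $\mathbb S_M$ and $\nu$ is a fixed probability distribution. A sample for the problem on $\mathbb S_n$ can thus be simulated from one sample for the problem on $\mathbb S_M$. The same lower bound follows. ∎

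## Appendix A. Basics of representation theory over the symmetric group

The irreducible representations $\rho_\lambda$ of $\mathbb S_n$ are real and are indexed by partitions $\lambda\vdash n$, which we identify with Young diagrams. The Fourier transform is $\widehat h(\rho_\lambda)=\sum_\sigma h(\sigma)\rho_\lambda(\sigma)$. We identify $h$ with $\sum_\sigma h(\sigma)\sigma\in\mathbb R[\mathbb S_n]$. The *content* $c(u)$ of a box is its column number minus its row number. See [FH91] for (F1), (F2) and (F4), and [Juc74] for (F3).

**(F1) Isotypic decomposition.** The space $\mathbb R[\mathbb S_n]$ is the orthogonal sum of its isotypic components. The projection of $h$ to the $\lambda$-component is nonzero exactly when $\lambda\in\mathrm{spec}(h)$. In particular, functions with disjoint spectra are orthogonal. Tensoring $\rho_\lambda$ with the sign representation transposes $\lambda$.

**(F2) Pieri's rule.** Inducing $\rho_\mu\otimes\mathrm{triv}$ from $\mathbb S_{|\mu|}\times\mathbb S_i$ gives the sum of the $\rho_\lambda$ obtained by adding to $\mu$ a horizontal strip, that is, $i$ boxes in distinct columns. With $\mathrm{sgn}$ in place of $\mathrm{triv}$, one adds a vertical strip, that is, $i$ boxes in distinct rows.

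**(F3) The noise operator.** The Jucys–Murphy elements $X_l=\sum_{i<l}(i\ l)$ commute, and
$$\mathcal M_\theta=\prod_{l=1}^n\frac{q+X_l}{q+l-1}.$$
Each factor is a probability distribution. Moreover, as also derived in [DOS18],
$$\widehat{\mathcal M_\theta}(\rho_\lambda)=c_\lambda\cdot\mathrm{Id},\qquad c_\lambda=\frac{\prod_{u\in\lambda}(q+c(u))}{q(q+1)\cdots(q+n-1)}.$$

**(F4) Young symmetrizers.** Fill $R$ with $1,\dots,ab$. The row-preserving and column-preserving subgroups have orders $(b!)^a$ and $(a!)^b$, and they intersect trivially. The element
$$h_R=\sum_{\rho\in\mathrm{Row}}\ \sum_{\kappa\in\mathrm{Col}}\mathrm{sgn}(\kappa)\,\rho\kappa$$
therefore has $(a!)^b(b!)^a$ distinct terms. Its spectrum is $\{R\}$.
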